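# Translating Detection Regions of Zero Area Can Hold a Faster Differential Drive Robot for Any Finite Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Differential Drive Robot (DDR) tries to leave a detection region, which moves to keep it inside. We ask how small the region can be if it must hold the robot for a given time $T$. The robot is detected as a point. The region translates without rotating, at most $\rho\in(0,1)$ times as fast as the robot, and may react to the current wheel speeds. We prove that for each finite $T$ some compact region of zero area suffices, although no closed region of zero area works forever. We also find an explicit time $T_*$ that governs the size of such regions. If $nT_*<T<(n+1)T_*$ for an integer $n\ge0$, the least number of discs of radius $\varepsilon$ in a rigid formation that holds the robot has order $\varepsilon^{-1}\log^n(1/\varepsilon)$ as $\varepsilon\to0$. Some region of finite length suffices when $T<T_*$, and no closed one does when $T>T_*$.

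## I. INTRODUCTION

In a surveillance game, the shape of the detection region is normally part of the data. Ruiz [1] studied a DDR escaping from a slower circular region, such as the sensor footprint of an aerial vehicle. In this work, the region is the unknown, and we ask how much of the disc the pursuer needs.

If the region is stationary, or if the evader can change direction instantly, any positive holding time requires positive area. A DDR, however, needs time to turn. Meanwhile, a moving region can cancel its sideways velocity and keep it on a line. The DDR can answer by shuttling back and forth as it turns, which prevents the pursuer from bringing it to a junction with another line. We show that this maneuver takes the time

$$T_*=\frac{b}{V}\int_0^{\arcsin\rho}\left(1+\frac{\rho}{\cos\varphi-\sqrt{\rho^2-\sin^2\varphi}}\right)d\varphi, \tag{1}$$

where $V$ is the DDR's maximum speed, $b$ is half its axle length and $\rho\in(0,1)$ is the speed ratio. The DDR can perform the maneuver anywhere along its path and at any small scale. As a result, each further period $T_*$ multiplies the number of small discs needed to cover the region by a logarithm. The area can remain zero for every finite horizon.

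## II. RELATED WORK

Surveillance games have long been studied with the methods of Isaacs [2], [3]. The work closest to ours is [1], whose kinematics we use. It computes time-optimal strategies for a DDR inside a slower disc. A Dubins evader is treated in [4], and with two pursuers in [5]. Rubio and Ruiz [6] determine the value for an omnidirectional evader and two independently moving discs. A conic sensor is treated in [7]. All of these works prescribe the sensor's shape. For our question, a circular region gives a formation of $O(\varepsilon^{-2})$ small discs, and we know of no better earlier bound.

Ruiz, Murrieta-Cid and Marroquin [8] showed that a DDR may fail to capture a slower omnidirectional agent when the capture distance is small. In our terms, the DDR may be unable to exploit one small hole in the detection region. Our regions have holes almost everywhere.

The question resembles Kakeya's needle problem [9], with an adversary choosing the motion. Our proofs borrow three ideas from geometric measure theory. Dymond and Maleva [10] repeatedly attach segments at all scales to build small sets in which every real Lipschitz function has a point of differentiability, and our regions have a similar structure. Bishop and Jones [11] proved that a planar continuum that is uniformly non-flat has dimension greater than one, and our lower bound is a finite-depth argument of that kind. We also use the classical fact that a Lipschitz curve has large, nearly straight pieces (see [12]). We prove the statements that we need.

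For a translating region with $0<\rho<1$, the contributions are:

1. matching bounds, up to constant factors, on the number of small discs needed, for every horizon that is not a multiple of $T_*$ (Theorem 1);
2. subsets of the disc of [1] that have zero area and hold the DDR, starting at the center, for any time less than the whole disc does (Theorem 2);
3. a proof that the DDR eventually escapes from every closed region with empty interior (Theorem 3).

## III. PROBLEM FORMULATION

We call the DDR the *evader* and the carrier of the region the *pursuer*. We choose units in which $b=V=1$. For wheel speeds $u_1,u_2\in[-1,1]$, put $u=(u_1+u_2)/2$ and $\omega=(u_2-u_1)/2$. Let $\theta$ be the evader's heading and $e(\theta)=(\cos\theta,\sin\theta)$.

When the pursuer is at $p$, the detection region is $p+K$, where $K\subset\mathbb R^2$ is closed. The evader's position $z$ relative to $p$ satisfies

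$$\dot z=u\,e(\theta)-w,\qquad \dot\theta=\omega,\qquad |u|+|\omega|\le1,\qquad |w|\le\rho, \tag{2}$$

where $w=\dot p$. Unless stated otherwise, $0<\rho<1$. Note that $|\dot z|\le2$. The evader escapes when $z\notin K$.

Controls are measurable. A pursuer *strategy* is a nonanticipative map from evader controls to pursuer controls [13]: controls that agree almost everywhere up to a time receive responses that do so too.

**Definition.** The set $K$ *holds for time $T$* from a state $(z,\theta)$ if some strategy keeps $z(t)\in K$ on $[0,T]$ against every evader control. We write $N(\varepsilon,T)$ for the least number of closed discs of radius $\varepsilon$ whose union holds for time $T$ from some state.

Our evader maneuvers consist of finitely many stages. In each stage, a constant control is applied for a given time or until the state first meets a closed condition. Against a fixed strategy, this defines an ordinary control stage by stage, because changing the control after a stage does not alter the earlier play.

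We write $B(x,r)$ for a closed disc, and $\operatorname{cov}(K,\varepsilon)$ for the least number of discs of radius $\varepsilon$ that cover $K$. *Length* means one-dimensional Hausdorff measure.

## IV. TERMINAL CONDITIONS

On a thin region, the heading decides whether the evader can end the game. Suppose that $z$ must stay on the $x$-axis while the evader translates at full speed with heading $\varphi\in[-\pi/2,\pi/2]$. The available relative velocities form the disc $B(e(\varphi),\rho)$. This disc meets the axis exactly when

$$|\varphi|\le\alpha:=\arcsin\rho .$$

In that case, the smallest available velocity along the axis is

$$m(\varphi)=\cos\varphi-\sqrt{\rho^2-\sin^2\varphi}. \tag{3}$$

The function $m$ is even, continuous on $[-\alpha,\alpha]$, smooth in the interior, and increasing on $[0,\alpha]$, with $m(0)=1-\rho$. We extend it by $m(\varphi)=m(\alpha)$ for $\varphi>\alpha$. Define

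$$F(\varphi)=\int_0^\varphi\Big(1+\frac{\rho}{m(\psi)}\Big)d\psi ,$$

so that $T_*=F(\alpha)$.

We need a version of these conditions that allows a small sideways velocity.

**Lemma 1.** *For each $\kappa\in(0,1)$ there is $\lambda\in(0,1]$ with the following property. If $\theta\in[0,\pi/2]$, $(X,Y)\in B(e(\theta),\rho)$ and $|Y|\le\lambda$, then*

$$\theta<\alpha+\kappa\qquad\text{and}\qquad X\ge(1-\kappa)\,m(\theta).$$

*Proof.* Otherwise, take a convergent sequence of counterexamples with $Y\to0$. Its limit has $Y=0$, and has $\theta\ge\alpha+\kappa$ or $X\le(1-\kappa)m(\theta)$. But $Y=0$ implies $\theta\le\alpha$ and $X\ge m(\theta)>0$. ∎

## V. MOTION STRATEGIES

### A. The evader's strategies

The first maneuver forces $z$ away from any given line, within any given small distance of its starting point.

**Lemma 2.** *For each $T'>T_*$ there is $\eta\in(0,1)$ with the following property. Let $0<r\le\eta$, let $(z_0,\theta_0)$ be any state, and let $\ell$ be a line through $z_0$. Against any strategy, the evader can reach, within time $T'$, a position $z$ with*

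$$|z-z_0|\le r,\qquad \operatorname{dist}(z,\ell)\ge\eta r.$$

*Proof.* Choose $\kappa\in(0,1/4]$ so small that $\alpha+2\kappa\le\pi/2$ and

$$\kappa^2+\int_0^{\alpha+2\kappa}\Big(1+\kappa+\frac{\rho}{(1-\kappa)m(\theta)}\Big)d\theta\le T'. \tag{4}$$

This is possible because the left side tends to $T_*$ as $\kappa\to0$. Take $\lambda$ from Lemma 1, and put $\eta=\kappa\lambda/4$ and $\Delta=r/2$. Then $\Delta\le\kappa$.

Use coordinates $z=(x,y)$ in which $z_0=0$ and $\ell$ is the $x$-axis. By reflection, and by exchanging the evader's front and back, we may assume $\theta_0\in[0,\pi/2]$. The maneuver stops as soon as $|y|=\eta r$. Until then, the evader acts as follows, starting from $x=0$.

- If $\theta<\alpha+\kappa$, it plays a *round*. It rotates in place with $\omega=1$ for time $\Delta$, and then translates with $u=-\operatorname{sgn}x$ until $x=0$. It then repeats the test on $\theta$.
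- If $\theta\ge\alpha+\kappa$, it makes a final translation with $u=1$.

The heading stays in $[0,\pi/2]$.

Suppose that a translation has lasted a time $t\ge\kappa\Delta$. Its mean relative velocity, multiplied by $u=\pm1$, is a point $(X,Y)\in B(e(\theta),\rho)$ with

$$|Y|\le \frac{2\eta r}{\kappa\Delta}=\lambda .$$

By Lemma 1, this cannot happen in the final translation. That translation therefore stops with $|y|=\eta r$ within time $\kappa\Delta\le\kappa^2$.

In a round, the translation begins with $|x|\le\rho\Delta$. At any time $t\ge\kappa\Delta$ into it, Lemma 1 gives

$$|x|\le\rho\Delta-(1-\kappa)m(\theta)\,t. \tag{5}$$

Hence a round with final heading $\theta$ lasts at most

$$\Delta\Big(1+\kappa+\frac{\rho}{(1-\kappa)m(\theta)}\Big).$$

The rounds correspond to consecutive heading intervals of length $\Delta$ inside $[0,\alpha+2\kappa]$. Since $1/m$ is nonincreasing, their total duration is at most the integral in (4). Thus $|y|$ reaches $\eta r$ by time $T'$.

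Finally, (5) and $|\dot z|\le2$ give $|x|\le(\rho+2\kappa)\Delta\le3r/4$ throughout. Since $|y|\le\eta r\le r/16$, we have $|z|\le r$. ∎

The second maneuver uses two small holes in $K$ to turn while $z$ hardly moves.

**Lemma 3.** *Let $K$ be closed with empty interior, and let $\delta>0$. From any state $(z_0,\theta_0)$ and against any strategy, the evader can either escape or reach any prescribed heading with $|z-z_0|\le\delta$. The time needed is bounded in terms of $\rho$ alone.*

*Proof.* Fix $\chi\in(0,\pi/4)$ with $\cos2\chi>\rho$. By dividing the turn, and $\delta$, into at most $\lceil\pi/\chi\rceil$ parts, we may assume that the turn is by an angle of at most $\chi$.

The vectors $v$ for which both $z_0+v$ and $z_0-v$ lie outside $K$ form an open dense set. Choose one with $0<|v|<\delta/2$ that has a unit normal $\nu$ within angle $\chi$ of $e(\theta_0)$. Choose $\sigma\in(0,\delta/2)$ so that both discs $B(z_0\pm v,\sigma)$ miss $K$.

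Put $g=\nu\cdot(z-z_0)$. The evader alternates rotations in place, each lasting at most $\sigma$, with translations that use $u=-\operatorname{sgn}g$ until $g=0$. During a rotation, $|g|$ grows at rate at most $\rho$. During a translation, it decreases at rate at least $\cos2\chi-\rho$. Thus $|g|\le\sigma$ throughout, and the turn takes time at most $\chi\,(1+\rho/(\cos2\chi-\rho))$.

The two discs block the strip $|g|\le\sigma$ on both sides of $z_0$. Unless the evader escapes, we therefore have $|z-z_0|\le|v|+\sigma\le\delta$. ∎

### B. The pursuer's strategy

The pursuer keeps the evader on a segment that is nearly parallel to its heading. When the evader reaches an endpoint, the pursuer continues on a coarser lattice. When the evader turns too far, the pursuer restarts on a very fine lattice.

Fix a horizon $T$, angles $0<\beta<\gamma<\alpha$ and a length $h_0>0$. Put $h_k=2^{-k}h_0$.

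Choose a finite set $D\subset\mathbb Z^2\setminus\{0\}$ such that, for every $\theta$, each residue class modulo $2\mathbb Z^2$ contains a vector of $D$ within angle $\beta$ of $e(\theta)$. The integer vectors within distance $\sqrt2$ of a sufficiently large circle about the origin will do. Let $L=\max_{d\in D}|d|$, which depends only on $\beta$.

An *edge of level $k$* is a segment

$$[q-h_kd,\;q+h_kd],\qquad q\in h_k\mathbb Z^2,\quad d\in D.$$

We call $q$ its *center*.

The strategy has a further parameter, a finest level $f\ge1$. It maintains a level $k$ and an auxiliary point $\zeta$. This point satisfies $\dot\zeta=\dot z$ but makes occasional jumps. Initially $\zeta=z=0$ and $k=0$.

At the start of each step, $\zeta$ is a point $q\in h_k\mathbb Z^2$. By a fixed rule, the pursuer picks $d\in D$ within angle $\beta$ of the current heading, with

$$d\equiv q/h_k \pmod{2\mathbb Z^2}.$$

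Both endpoints of the corresponding edge then belong to $2h_k\mathbb Z^2$.

Let $\hat d=d/|d|$, and define $\varphi$ by $e(\theta)=\cos\varphi\,\hat d+\sin\varphi\,\hat d^\perp$. The pursuer keeps $\zeta=q+s\hat d$ on the edge by using one of two laws, fixed for the whole game. The *pushing law* is

$$w=u\sin\varphi\,\hat d^\perp-\sqrt{\rho^2-u^2\sin^2\varphi}\;\hat d,\qquad \dot s=u\cos\varphi+\sqrt{\rho^2-u^2\sin^2\varphi}. \tag{6}$$

The *following law* is

$$w=u\big(e(\theta)-m(\varphi)\hat d\big),\qquad \dot s=u\,m(\varphi). \tag{7}$$

Both are admissible for $|\varphi|\le\gamma$, since $|w|=\rho$ in (6) and $|w|=|u|\rho$ in (7).

The step ends at the first of the following events, with a tie counted as an arrival.

- *Arrival:* $\zeta$ reaches an endpoint. The next step starts there, at level $\max(k-1,0)$.
- *Reset:* $|\varphi|$ reaches $\gamma$. Then $\zeta$ jumps to a nearest point of $h_f\mathbb Z^2$, chosen by a fixed rule, and the next step starts there at level $f$.

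Every step lasts at least $\min(h_f/2,\gamma-\beta)$, so this defines a nonanticipative strategy. After $j$ resets, $|z-\zeta|\le jh_f$.

The next lemma shows that, against the pushing law with suitable parameters, the evader cannot force a reset much faster than the maneuver of Lemma 2 does.

**Lemma 4.** *Let $\Lambda$ be the Lipschitz constant of $1/m$ on $[-\gamma,\gamma]$. Under the pushing law, the duration $t_1$ of a step that ends in a reset satisfies*

$$F(\gamma)-F(\beta)\le t_1+Lh_0\Big(\frac1{1-\rho}+\Lambda t_1\Big). \tag{8}$$

*Proof.* The square root in (6) is a concave function of $|u|\in[0,1]$. It is therefore at least $(1-|u|)\rho+|u|\sqrt{\rho^2-\sin^2\varphi}$. Writing $m=m(\varphi)$ and using $|u|\le1-|\omega|$, we get

$$\dot s\ge\rho-|u|(\rho+m)\ge|\omega|(\rho+m)-m .$$

Since $\dot\varphi=\omega$, division by $m$ gives

$$\Big|\frac{d}{dt}F(\varphi)\Big|\le1+\frac{\dot s}{m}.$$

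We integrate this over the step. The left side contributes at least $F(\gamma)-F(\beta)$. On the right side, we integrate $\dot s/m$ by parts, using $s(0)=0$, $|s|\le Lh_0$, $m\ge1-\rho$ and $|\frac{d}{dt}(1/m)|\le\Lambda$. This gives (8). ∎

### C. The detection region

Put $A=1+L+2T/h_0$. Let $G_0$ be the union of the edges of level $0$ with centers in $B(0,2T)$. Obtain $G_{j+1}$ from $G_j$ by adding, for every $k\ge0$, all edges of level $k$ whose centers lie within distance $Ah_k$ of $G_j$. These sets depend on neither $f$ nor the initial heading.

**Lemma 5.** *Each $G_j$ is compact and has zero area. There are constants $C_j$ such that*

$$\operatorname{cov}(G_j,\varepsilon)\le C_j\,\varepsilon^{-1}\log^j(1/\varepsilon)\qquad(0<\varepsilon\le1/2).$$

*Proof.* The set $G_0$ is a finite union of segments. If $G_j$ is compact, only finitely many edges of each level are added to it. Those of level $k$ lie within distance $(A+L)h_k$ of $G_j$, so $G_{j+1}$ is compact. Each $G_j$ is a countable union of segments and so has zero area.

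Put $M_j(k)=h_k\operatorname{cov}(G_j,h_k)$. Below, $C$ denotes constants that do not depend on the levels. Clearly $M_0(k)\le C$.

At most $C\operatorname{cov}(G_j,h_i)$ edges of level $i$ are added to $G_j$. For $i\le k$, each of them is covered by $Ch_i/h_k$ discs of radius $h_k$. The set $G_j$ and all added edges of levels $i>k$ lie in the $(A+L)h_k$-neighborhood of $G_j$, which is covered by $C\operatorname{cov}(G_j,h_k)$ such discs. Hence

$$M_{j+1}(k)\le C\sum_{i=0}^kM_j(i).$$

By induction, $M_j(k)\le C^{j+1}(k+1)^j$. Now take the least $k$ with $h_k\le\varepsilon$. ∎

**Lemma 6.** *Suppose that, with one of the two laws, at most $n$ resets occur in $[0,T]$, for every $f$, every initial heading and every evader control. Then $G_n$ holds for time $T$ from $z=0$ and every heading. It does so with a strategy whose trajectories are uniform limits of those above.*

*Proof.* We first show by induction that $\zeta\in G_j$ while exactly $j$ resets have occurred. For $j=0$, all edges used have level $0$, and $|\zeta|\le2T$.

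Suppose that reset $j+1$ occurs at a point $x\in G_j$. Until the next reset, the edges have levels $f,f-1,\dots,1,0,0,\dots$. For $k\ge1$, the distance from $x$ to the center of the edge of level $k$ is at most

$$h_f+L(h_f+\dots+h_{k+1})\le(1+L)h_k\le Ah_k .$$

The centers at level $0$ are within $h_f+2T\le Ah_0$ of $x$. All these edges therefore lie in $G_{j+1}$, which completes the induction.

It follows that $\operatorname{dist}(z(t),G_n)\le nh_f$ on $[0,T]$. To remove the error, fix a nonprincipal ultrafilter on the integers $f$. For each evader control, the pursuer's paths $p_f$ are $\rho$-Lipschitz and share their initial point. By the Arzelà–Ascoli theorem, they converge uniformly along the ultrafilter to a $\rho$-Lipschitz path.

If two evader controls agree up to time $t$, so do their paths $p_f$ for every $f$, and hence so do the limits. The limit paths thus define a strategy. It keeps $z$ in the closed set $G_n$. ∎

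## VI. CHARACTERIZATION OF THE SOLUTION

### A. Every holding region must branch

Fix a closed set $K$. Let $W(t)$ be the set of points $z$ such that $K$ holds for time $t$ from $(z,\theta)$ for some $\theta$. These sets lie in $K$ and decrease as $t$ grows.

If a strategy holds for time $t+t'$, then every position reached against it by time $t'$ lies in $W(t)$. This is because its continuation is again a strategy.

In particular, let $z\in W(t+t')$, and let the evader translate at full speed along its initial heading $e$. We obtain a curve $\Gamma:[0,t']\to W(t)$ with $\Gamma(0)=z$ and, for $s<s'$,

$$(1-\rho)(s'-s)\le e\cdot\big(\Gamma(s')-\Gamma(s)\big)\le|\Gamma(s')-\Gamma(s)|\le2(s'-s). \tag{9}$$

We will apply Lemma 2 on nearly straight pieces of this curve. The following standard fact supplies them.

**Lemma 7.** *For each $\xi>0$ there is $c_\xi>0$ with the following property. Every $2$-Lipschitz curve on an interval $I$ has a subinterval $J$, with $|J|\ge c_\xi|I|$, on which it differs by at most $\xi|J|$ from the affine map that agrees with it at the endpoints of $J$.*

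*Proof.* Let $v_J$ be the mean velocity on $J$. Let $E_j$ be the average of $|v_J|^2$ over the $2^j$ dyadic subintervals of $I$ of generation $j$. Choose integers $P,Q\ge1$ with $2^{-P}\le\xi/8$ and $Q\ge16/\xi^2$.

The difference $E_{j+P}-E_j$ is the average of $|v_{J'}-v_J|^2$, where $J$ has generation $j$ and $J'\subset J$ has generation $j+P$. Since $0\le E_j\le4$, this difference is at most $\xi^2/4$ for some $j\in\{0,P,\dots,(Q-1)P\}$.

By the Cauchy–Schwarz inequality, there is a $J$ of that generation over which $|v_{J'}-v_J|$ has average at most $\xi/2$. The interpolation error on $J$ is then at most $\xi|J|/2$ at the endpoints of the intervals $J'$. The error is $4$-Lipschitz, so it is at most $\xi|J|$ on all of $J$. Take $c_\xi=2^{-PQ}$. ∎

**Lemma 8.** *For each $T''>T_*$ there are $R_0,c>0$ and $\mu\in(0,1)$, depending only on $\rho$ and $T''$, with the following property. If $z\in W(t+T'')$ and $0<R\le R_0$, then $B(z,R)$ contains a family of pairwise disjoint discs centered in $W(t)$. For every $i\ge1$, the family has a generation of discs of radius $R\mu^i/2$ whose radii sum to at least $cR$.*

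*Proof.* Choose $T'\in(T_*,T'')$, take $\eta$ from Lemma 2, and put $R_0=\min(\eta,T''-T')$. There is a curve $\Gamma:[0,R/4]\to W(t+T')$ that starts at $z$ and satisfies (9). It lies in $B(z,R/2)$.

*Step 1: a point off the curve.* We claim that there is $a\in(0,1]$, depending only on $\rho$ and $\eta$, such that every interval $I\subset[0,R/4]$ has a point $x_I\in W(t)$ with

$$\operatorname{dist}(x_I,\Gamma(I))\le|I|,\qquad \operatorname{dist}\big(x_I,\Gamma([0,R/4])\big)\ge a|I|. \tag{10}$$

Take $J\subset I$ from Lemma 7 with $\xi=\eta(1-\rho)/16$. Let $s_0$ be its midpoint and put $r=(1-\rho)|J|/4$, so that $r\le\eta$. Let $\ell$ be the line through $\Gamma(s_0)$ parallel to the chord of $\Gamma(J)$. Then $\Gamma(J)$ lies within distance $2\xi|J|=\eta r/2$ of $\ell$.

Apply Lemma 2 at $\Gamma(s_0)$, against a strategy that holds for time $t+T'$. It yields a point $x_I\in W(t)$ within distance $r$ of $\Gamma(s_0)$ and at distance at least $\eta r$ from $\ell$. Its distance from $\Gamma(J)$ is thus at least $\eta r/2$.

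For $s\notin J$, (9) gives $|\Gamma(s)-\Gamma(s_0)|\ge2r$, so $|\Gamma(s)-x_I|\ge r$. This proves (10) with $a=\eta(1-\rho)c_\xi/8$.

*Step 2: disjoint discs.* Put $\mu=a/4$ and $l_i=(R/4)\mu^{i-1}$. For each $i\ge1$, choose intervals $I\subset[0,R/4]$ of length $l_i$, separated by gaps of length $4l_i/(1-\rho)$. We can choose at least $c'R/l_i$ of them, where $c'>0$ depends only on $\rho$.

To each interval assign the disc $B(x_I,al_i/2)$. Its radius is $R\mu^i/2$, and the radii in generation $i$ sum to at least $c'aR/2$.

By (10), this disc lies within distance $3l_i/2$ of $\Gamma(I)$, and hence inside $B(z,R)$. By (9), the arcs $\Gamma(I)$ of generation $i$ are at least $4l_i$ apart. So the discs of one generation are disjoint.

Every point of a disc of generation $i$ has distance between $al_i/2$ and $3l_i/2$ from the whole curve. Since $3l_{i+1}/2<al_i/2$, discs of different generations are disjoint too. ∎

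### B. The size of the region

**Theorem 1.** *Let $0<\rho<1$ and $T>0$, and let $n\ge0$ be an integer. The constants $c,C>0$ below depend only on $\rho$, $T$ and $n$, and $\varepsilon$ ranges over $(0,1/2]$.*

*(a) If $T<(n+1)T_*$, there is a compact set $K$ of zero area that holds for time $T$ from $z=0$ and every heading, with*

$$\operatorname{cov}(K,\varepsilon)\le C\varepsilon^{-1}\log^n(1/\varepsilon).$$

*For $n=0$, it is a finite union of segments.*

*(b) If $T>nT_*$, every closed set $K$ that holds for time $T$ from some state satisfies*

$$\operatorname{cov}(K,\varepsilon)\ge c\,\varepsilon^{-1}\log^n(1/\varepsilon).$$

*For $n\ge1$, it has infinite length.*

*Consequently, for $nT_*<T<(n+1)T_*$,*

$$N(\varepsilon,T)=\Theta\big(\varepsilon^{-1}\log^n(1/\varepsilon)\big).$$

*Proof.* (a) Choose $0<\beta<\gamma<\alpha$ with $F(\gamma)-F(\beta)>T/(n+1)$. This fixes $L$ and $\Lambda$. Then choose $h_0$ so small that (8) forces $t_1>T/(n+1)$. Under the pushing law, at most $n$ resets occur in $[0,T]$. By Lemmas 5 and 6, we can take $K=G_n$.

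(b) Write $T=\delta+nT''$ with $\delta>0$ and $T''>T_*$, and put $t_j=\delta+jT''$. Take the constants of Lemma 8, reducing $R_0$ so that $R_0\le\delta$. Let $K_\varepsilon$ be the closed $\varepsilon$-neighborhood of $K$. We prove by induction that

$$\operatorname{area}\big(K_\varepsilon\cap B(z,R)\big)\ge c_j\,\varepsilon R\,\big(1+\log(R/\varepsilon)\big)^j \tag{11}$$

whenever $z\in W(t_j)$ and $\varepsilon\le R\le R_0$. Here $c_j>0$ does not depend on $K$, $z$, $R$ or $\varepsilon$.

For $j=0$, take a curve $\Gamma:[0,R/4]\to K$ from $z$ that satisfies (9). Its closed $\varepsilon/2$-neighborhood lies in $K_\varepsilon\cap B(z,R)$. Each line perpendicular to $e$ that meets the curve meets this neighborhood in length at least $\varepsilon$. By (9), these lines fill a strip of width at least $(1-\rho)R/4$. So (11) holds with $c_0=(1-\rho)/4$.

Assume (11) for $j$, and let $z\in W(t_{j+1})$. On any bounded range of $R/\varepsilon$, the estimate for $j+1$ follows from the case $j=0$. We may therefore assume that $R/\varepsilon$ is large.

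Take the discs of Lemma 8, which are centered in $W(t_j)$. Keep the generations whose radius $R'$ is at least $\sqrt{R\varepsilon}$. Their number is at least a constant times $1+\log(R/\varepsilon)$. For each of them, $\varepsilon\le R'\le R_0$ and

$$1+\log(R'/\varepsilon)\ge\tfrac12\big(1+\log(R/\varepsilon)\big).$$

By the induction hypothesis, each generation kept meets $K_\varepsilon$ in area at least

$$2^{-j}c_j\,c\,\varepsilon R\,\big(1+\log(R/\varepsilon)\big)^j,$$

with $c$ from Lemma 8. The discs are disjoint, so summing over the generations proves (11) for $j+1$.

The set $W(T)=W(t_n)$ is nonempty. Apply (11) with $j=n$ and $R=R_0$, and use

$$\operatorname{area}(K_\varepsilon)\le4\pi\varepsilon^2\operatorname{cov}(K,\varepsilon).$$

This proves the covering bound for $\varepsilon\le R_0$. For larger $\varepsilon$, it follows from $\operatorname{cov}(K,\varepsilon)\ge1$ after reducing the constant.

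If $n\ge1$, Lemma 8 gives disjoint discs centered in $W(\delta)$ whose radii have infinite sum. By (9), such a disc of radius $R'$ contains a curve in $K$ of length at least $(1-\rho)R'/4$. Hence $K$ has infinite length.

Finally, a union of discs that covers the set in (a) also holds for time $T$, and (b) applies to every finite union of discs that holds. This gives the order of $N(\varepsilon,T)$. ∎

A formation of discs needs neither the limit in Lemma 6 nor an instantaneous reaction. Cover $G_n$ by discs of radius $\varepsilon/3$, enlarge them to radius $\varepsilon$, and use the strategy of Section V-B with $nh_f\le\varepsilon/3$. Executing the resulting pursuer path with a delay of $\varepsilon/3$ changes $z$ by less than $\varepsilon/3$, so the evader remains detected.

### C. Subsets of the circular region

The disc $B(0,r_d)$ holds from its center for the time

$$T_d=\frac{r_d}{1-\rho},$$

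with $w=\rho u\,e(\theta)$. It cannot hold longer from any state. Indeed, the evader can translate in a direction $e=\pm e(\theta)$ with $e\cdot z(0)\ge0$, and then $e\cdot z(t)\ge(1-\rho)t$.

**Theorem 2.** *Let $0<\rho<1$. For every $T<T_d$, some compact subset of $B(0,r_d)$ with zero area holds for time $T$ from the center and every heading. For $T=T_d$, the only closed subset that holds from the center and every heading is the whole disc.*

*Proof.* Let $T<T_d$. Choose $\gamma\in(0,\alpha)$ with $m(\gamma)T\le r_d$. Take $\beta=\gamma/2$ and $h_0=1$, and use the following law (7).

A step that ends in a reset lasts at least $\gamma/2$, so there are at most $n=\lceil2T/\gamma\rceil$ resets. Also $|\dot z|\le m(\gamma)$, so $z$ stays in $B(0,r_d)$. This remains true of the limit strategy in Lemma 6. Thus $G_n\cap B(0,r_d)$ is the required set.

Now let $T=T_d$, and let the evader translate at full speed from the center along its heading $e$. The condition $e\cdot z(T_d)\le r_d$ forces $w=\rho e$ almost everywhere. Hence $z$ traverses the whole radius in direction $e$, and $e$ is arbitrary. ∎

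### D. The infinite horizon

The regions above must depend on $T$.

**Theorem 3.** *Let $0<\rho<1$, and let $K$ be closed with empty interior, as is every closed set of zero area. For every initial state, there is a finite $T$ such that $K$ does not hold for time $T$ from that state.*

*Proof.* We may assume that $z(0)\in K$. Fix $x\notin K$, and put $d_0=\operatorname{dist}(x,K)$ and $\delta=(1-\rho)d_0/2$.

From a position $z_i\in K$ at distance $R_i$ from $x$, the evader uses Lemma 3 to turn to the direction $(x-z_i)/R_i$. It then translates at full speed for time $R_i$. Unless it has escaped, its new position $z_{i+1}$ satisfies

$$R_{i+1}\le\delta+\rho R_i .$$

Hence $R_i\le\rho^i|z(0)-x|+d_0/2$. This is less than $d_0$ after finitely many repetitions, and then $z_i\notin K$. The number of repetitions and their durations are bounded independently of the pursuer's strategy. ∎

### E. Comparison with other players

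The behavior in Theorem 1 disappears in three neighboring games. Fix any $T>0$.

*A stationary region.* If $\rho=0$, then $K$ must contain the DDR's reachable set, which has interior points. So $N=\Theta(\varepsilon^{-2})$.

*An omnidirectional evader.* Such an evader can use the approach in the proof of Theorem 3 without spending time on turns. It then converges to any point $x$ within time $|z(0)-x|/(1-\rho)$. So $K$ must contain $B(z(0),(1-\rho)T)$, and again $N=\Theta(\varepsilon^{-2})$.

*A Dubins car.* Here $u\equiv1$ and $|\omega|\le1$. Under (7) we have $\dot s\ge1-\rho$, so a step lasts at most $Lh_0/(1-\rho)$. For small $h_0$, this is less than $\gamma-\beta$, and no reset occurs. Thus $G_0$ suffices. Together with (9), this gives $N=\Theta(\varepsilon^{-1})$.

## VII. NUMERICAL EXAMPLE

Rationalizing the denominator in (1) gives, in units of $b/V$,

$$T_*=\arcsin\rho+\frac{\rho}{1-\rho^2}\left(\rho+\int_0^{\arcsin\rho}\sqrt{\rho^2-\sin^2\varphi}\;d\varphi\right).$$

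| $\rho$ | 0.2 | 0.4 | 0.6 | 0.8 |
|---|---|---|---|---|
| $T_*$ | 0.250 | 0.663 | 1.485 | 3.945 |

The simulation in [1] uses $V=1$ m/s, $b=1$ m, $\rho=0.6$ and $r_d=2$ m. That disc holds the DDR for at most $5$ s. By Theorem 2, every shorter time is achieved from the center by a subset of zero area.

With the same players and no restriction to the disc, finite networks of segments achieve every time below $T_*\approx1.485$ s. The power of the logarithm increases there, and again at about $2.970$ s, $4.455$ s and $5.940$ s. A rigid formation that matches the disc's $5$ s therefore needs $\Theta(\varepsilon^{-1}\log^3(1/\varepsilon))$ small discs, whereas filling the disc takes $\Theta(\varepsilon^{-2})$.

## VIII. CONCLUSIONS

We treated the detection region as the unknown in the escape game of a DDR. For a region that translates at any positive speed below the robot's, zero area is enough for each finite horizon. It is not enough for an infinite one. The number of small discs required gains one logarithmic factor at each multiple of the explicit time $T_*$.

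We have not determined the leading constants. At the isolated horizons $T=nT_*$ with $n\ge1$, we have shown only that $N(\varepsilon,T)$ lies between the orders $\varepsilon^{-1}\log^{n-1}(1/\varepsilon)$ and $\varepsilon^{-1}\log^{n}(1/\varepsilon)$. It also remains open how much smaller the region can be if it may rotate as well as translate.
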